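\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\un{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Exact minimax risk for the detection of multidimensional
two-component Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From $n$ independent observations in $\R^d$, we test the standard Gaussian
density $\phi_d$ against the mixture $(1-\eps)\phi_d+\eps\phi_d(\cdot-\mu)$.
Laurent, Marteau and Maugis-Rabusseau obtained the separation rates, up to
constants, when $\mu$ is bounded. We remove this bound and compute the limit
of the minimax second kind error as $n,d\to\infty$. No relation between $n$,
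$d$, $\eps$ and the norm of $\mu$ is imposed; only the critical points where
the limit jumps are left out. Both the $l_2$-norm and the $l_\infty$-norm are
treated. For the $l_2$-norm, the limit is attained by one test, which uses
neither $\eps$ nor $\|\mu\|$. We deduce the minimal sample size and the
separation rates with their exact constants.
\end{abstract}

\section{Introduction}

Consider independent vectors $X_1,\dots,X_n$ of $\R^d$ with common density
$f$, and write $\phi_d$ for the standard Gaussian density. We study the
problem
\begin{equation}\label{eq:pb}
H_0: f=\phi_d\qquad\text{against}\qquad
H_1: f=(1-\eps)\phi_d+\eps\phi_d(\cdot-\mu),
\end{equation}
where $\eps\in(0,1)$ and $\mu\in\R^d\setminus\{0\}$.

In dimension one, the detection boundary is due to \citet{Ing}. It is reached
adaptively by the test of \citet{DJ}. General sparse mixtures are treated by
\citet{CW} and by \citet{Kot}, who covers multivariate examples with a known
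direction of $\mu$.

For an unknown direction, Theorem~1 of \citet{LMM} gives the minimax
separation rates under the constraint $\|\mu\|_s\le M$, $s\in\{2,\infty\}$.
They are $d^{1/4}/\sqrt n$ for $\eps\|\mu\|_2$ and $\sqrt{\ln(d)/n}$ for
$\eps\|\mu\|_\infty$, with unmatched constants that depend on $M$. These
authors ask what happens in the sparse regime, and whether one test can suit
all regimes.\footnote{Our comparisons are with the arXiv version. We have not
had access to the journal version, nor to the details of a 2016 talk on that
work whose outline includes the unbounded case.}

Several neighbouring problems are better understood. \citet{VA} and
\citet{Banks} consider mixtures with fixed proportions. For a planted
submatrix, \citet{BI} find the sharp boundary under a balance condition, and
\citet{KC} find the rate for all shapes. Following \citet{APV}, \citet{ZW}
characterize detectability of any compact set of Gaussian shifts, up to a
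constant factor in amplitude. \citet{BM} compute the mutual information of a
sparse rank-one matrix in the range $d\asymp n$, $\eps\asymp n^{-b}$,
$b<1/3$. For centered labels they locate an estimation transition at
$n\eps\|\mu\|_2^4=4d\ln(1/\eps)$, a value which is one extreme case of our
threshold. To our knowledge, the exact minimax risk of \eqref{eq:pb} has not
been determined.

We express this risk through the unidimensional mixture. For $r>0$, let
$\phi=\phi_1$ and
\[
w(y)=\eps e^{ry-r^2/2},\qquad h=1-\eps+w,\qquad
K=\int h\ln(h)\,\phi,\qquad I=\int\frac{w^2}{h}\,\phi .
\]
Thus $K$ is the Kullback--Leibler divergence, and $r^2I$ the Fisher
information, of the law $Q$ with density $h\phi$ relative to $\phi$. Define
$N_2$ as the unique positive solution, and $N_\infty$ as the solution, of
\begin{equation}\label{eq:N}
N_2K=\frac d2\ln\Big(1+\frac{N_2(1+r^2)I}{d}\Big),\qquad N_\infty K=\ln d .
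\end{equation}
For $s\in\{2,\infty\}$, the minimax second kind error is
\[
\beta_s^*=\inf_{\Psi_\alpha}\ \sup_{\|\mu\|_s=r}\P_{\eps,\mu}(\Psi_\alpha=0).
\]
The infimum runs over all tests of level $\alpha$, which may depend on $\eps$
and $r$. Let $Z$ be a standard Gaussian variable, $\Phi=1-\bar\Phi$ its
distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and
\[
\sigma=\frac{n\eps^2r^2}{\sqrt{2d}},\qquad \ell=\ln(1/\eps),\qquad
x=\frac\ell r-\frac r2 .
\]

\begin{thm}\label{thm:main}
Fix $\alpha,\delta\in(0,1)$. Consider any sequence of parameters
$(n,d,\eps,r)$ with $n,d\to\infty$.
\begin{enumerate}
\item[(i)] Assume that $nI\to\infty$. Then
\begin{align*}
\beta_2^*&=\begin{cases}
\Phi(z_\alpha-\sigma)+o(1)&\text{if } n\le(1-\delta)N_2,\\
o(1)&\text{if } n\ge(1+\delta)N_2,\end{cases}\\
\beta_\infty^*&=\begin{cases}
1-\alpha+o(1)&\text{if } n\le(1-\delta)N_\infty,\\
o(1)&\text{if } n\ge(1+\delta)N_\infty.\end{cases}
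\end{align*}
\item[(ii)] Let $s\in\{2,\infty\}$. Assume that $nI\to m_0<\infty$,
$N_sI\to\nu_0\in[0,\infty]$ and $x\to x_0\in[-\infty,\infty]$. If
$x_0=-\infty$, assume that $\nu_0$ is not a positive integer. Then
\[
\beta_s^*\to(1-\alpha)\,\P(\Sigma\le\nu_0).
\]
Here $\Sigma$ is the sum of a Poisson$(m_0)$ number of independent copies of
$\zeta$, and $\zeta$ is $Z-x_0$ conditioned to be positive and rescaled to
have mean one. For $x_0=-\infty$ we set $\zeta=1$, and for $x_0=+\infty$,
$\zeta$ is standard exponential.
\item[(iii)] There is a level-$\alpha$ test, depending only on
$(n,d,\alpha)$, whose maximal second kind error over $\{\|\mu\|_2=r\}$ is
$\beta_2^*+o(1)$ in all these cases.
\end{enumerate}
\end{thm}

The quantity $nI$ is the expected sum, over the contaminated observations, of
their posterior probabilities of being contaminated when $\mu$ is known. It
counts the observations that can be recognized as such. Every sequence with
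$n,d\to\infty$ has a subsequence which is covered by the theorem or is
critical, meaning that $n\sim N_s$ in (i), or that $\nu_0$ is an excluded
integer in (ii).

For the $l_2$-norm, part (i) says that the test based on the empirical mean is
asymptotically minimax up to the sample size $N_2$, where the error drops to
zero. As a consequence, under a mild condition, the smallest sample size
giving errors $\alpha$ and $\beta$ is equivalent to
\[
\min\Big\{\frac{(z_\alpha+z_\beta)\sqrt{2d}}{\eps^2r^2},\ N_2\Big\}.
\]

Section~\ref{s:lb} states the lower bounds, and Section~\ref{s:ub} presents the
tests. Section~\ref{s:disc} gives the sample size, an explicit phase diagram,
and a sharp form of the theorem of \citet{LMM}. The proofs are in
Sections~\ref{s:plb}--\ref{s:pcor}. Auxiliary lemmas are collected in two
appendices.

We use the following notation. The law under $H_0$ is $\P_0$. Under $H_1$ we
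write $X_i=\mu\un_{i\in S}+Z_i$. The $Z_i$ are standard Gaussian vectors, and
the independent set $S$ contains each index independently with probability
$\eps$. Let $Y_i=\langle u,X_i\rangle$, where $u=\mu/r$ if $s=2$, and $u$ is a
signed coordinate vector with $\langle u,\mu\rangle=r$ if $s=\infty$. The
$Y_i$ are i.i.d.\ with law $Q$, and we put $\Lambda=\sum_i\ln h(Y_i)$. We also
set
\[
m=nI,\quad \lambda=n\eps^2,\quad \kappa=\frac KI,\quad
\eta=\frac{2\kappa}{1+r^2},\quad J_s=N_sK,\quad \nu_s=N_sI .
\]
By Lemma~\ref{lem:uni}, $0<\eta<1$. The function
$G(t)=1-\ln(1+t)/t=\int_0^1\frac{ty}{1+ty}\,dy$ increases from $0$ to $1$. So
there is a unique $\gamma>0$ with $G(\gamma)=1-\eta$, and \eqref{eq:N} means
that
\begin{equation}\label{eq:gamma}
J_2=\frac d2\ln(1+\gamma),\qquad \nu_2=\frac{d\gamma}{1+r^2}.
\end{equation}
The letters $c,C$ denote positive constants, which do not vary along the
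sequence under study. In asymptotic arguments, inequalities are meant to hold
from some rank on.

\section{Lower bounds}\label{s:lb}

\subsection{Lower bound for the $l_2$-norm}

\begin{thm}\label{thm:lb2}
Let $n,d\to\infty$. If $nI\to\infty$ and $n\le(1-\delta)N_2$, then
$\beta_2^*\ge\Phi(z_\alpha-\sigma)-o(1)$. Under the assumptions of
Theorem~\ref{thm:main}(ii) with $s=2$,
$\liminf\beta_2^*\ge(1-\alpha)\P(\Sigma\le\nu_0)$.
\end{thm}

After extracting a subsequence, we are always in one of three regimes.
\begin{itemize}
\item[(R1)] Either $r$ is bounded, or $\eps$ is bounded away from $0$.
\item[(R2)] $r\to\infty$, $\eps\to0$ and $\limsup r^2/(2\ell)\le1$.
\item[(R3)] $r\to\infty$, $\eps\to0$ and $\liminf r^2/(2\ell)>1$.
\end{itemize}
We take $\mu$ uniform on the sphere. In (R1), the second moment of the
likelihood ratio is enough. In (R3), we view this ratio as an average over the
sets $S$ and truncate on the subsets of $S$, as \citet{BI} do for
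submatrices. In (R2), we view it as an average over directions, and truncate
both $\Lambda$ and its large summands. Hypercontractivity then controls all
pairs of directions whose inner product is below $1-\eta^{1-o(1)}$. This is
the step that gives the exact cost $J_2\sim\frac d2\ln(1/\eta)$ of not knowing
the direction. Truncated second moments are classical; see \citet{IS} and, for
spherical priors, \citet{PWB}. The form of \eqref{eq:N} was suggested by the
replica-symmetric formula for rank-one matrices \citep{Mio}, which the proofs
do not use.

\subsection{Lower bound for the $l_\infty$-norm}

\begin{thm}\label{thm:lbinf}
Let $n,d\to\infty$. If $nI\to\infty$ and $n\le(1-\delta)N_\infty$, then
$\beta_\infty^*\ge1-\alpha-o(1)$. Under the assumptions of
Theorem~\ref{thm:main}(ii) with $s=\infty$,
$\liminf\beta_\infty^*\ge(1-\alpha)\P(\Sigma\le\nu_0)$.
\end{thm}

This case is much simpler. It combines the classical argument for a signal in
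one of $d$ independent channels \citep{IS} with the description of $\Lambda$
in Appendix~\ref{app:uni}.

\section{Upper bounds}\label{s:ub}

Let $n,d\ge3$ and $\omega=\alpha/(3\ln(n\wedge d))$. The first test uses
almost all of the level. The others have level $\omega\to0$. All limits in
this section are for $n,d\to\infty$ and are uniform in the direction of $\mu$.

\subsection{First testing procedure: the empirical mean}

Let $\bar X$ be the empirical mean and $W=(n\|\bar X\|_2^2-d)/\sqrt{2d}$. The
test $\Psi_1$ rejects when $W$ exceeds its null quantile of order
$1-\alpha+2\omega$. Apart from its level, it is the first test of \citet{LMM}.
Its power has the usual form for chi-squared tests \citep{IS}.

\begin{thm}\label{thm:ub1}
If $\|\mu\|_2=r$ and $n\eps\to\infty$, then
$\P_{\eps,\mu}(\Psi_1=0)=\Phi(z_\alpha-\sigma)+o(1)$. For both norms and all
$(\eps,r)$,
\begin{equation}\label{eq:cond}
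\P_{\eps,\mu}(\Psi_1=0\mid S,Y_1,\dots,Y_n)\le1-\alpha+o(1),
\end{equation}
with a deterministic remainder.
\end{thm}

\subsection{Second testing procedure: a scan over directions}

For $\mathbf j=(j_1,j_2,j_3)\in\mathbb Z\times\{1,2,\dots\}^2$, let
$\eps_{\mathbf j}=e^{j_1/d}/\sqrt n$ and $r_{\mathbf j}=\sqrt{j_2/d}$. We keep
the indices with $\eps_{\mathbf j}<1$, and write $h_{\mathbf j}$ for the
function $h$ with these parameters. Let $\mathcal N_{\mathbf j}$ be an
$e^{-j_3}$-net of the unit sphere with at most $(3e^{j_3})^d$ points. The test
$\Psi_2$ rejects if, for some $\mathbf j$ and $v\in\mathcal N_{\mathbf j}$,
\begin{equation}\label{eq:test2}
\sum_{i=1}^n\ln h_{\mathbf j}(\langle v,X_i\rangle)>
d(j_3+\ln3)+\ln\frac{7(1+|j_1|)^2j_2^2j_3^2}{\omega}.
\end{equation}

\begin{thm}\label{thm:ub2}
The test $\Psi_2$ has level $\omega$. In (R2), if $\|\mu\|_2=r$ and $m$ is
bounded away from $0$, then for every $\delta>0$,
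\[
\P_{\eps,\mu}\big(\Psi_2=0,\ \Lambda>J_2+\delta(J_2+nK)\big)\to0 .
\]
\end{thm}

Centering the grid of proportions at $1/\sqrt n$ avoids a term $\ln\ln n$,
which would matter when $d$ grows slowly.

\subsection{Third testing procedure: a scan over subsamples}

For a nonempty $T\subset\{1,\dots,n\}$, let
$U_T=\|\sum_{i\in T}X_i\|_2^2/|T|$ and $\hat\gamma_T=(U_T/d-1)_+$. The test
$\Psi_3$ is a chi-squared version of the scan of \citet{BI}. It rejects if,
for some $T$,
\begin{equation}\label{eq:test3}
\frac d2\,\hat\gamma_T\,G(\hat\gamma_T)>
\ln\Big[\frac{2|T|^2}{\omega}\binom n{|T|}\Big].
\end{equation}

\begin{thm}\label{thm:ub3}
The test $\Psi_3$ has level $\omega$. In (R3), if $\|\mu\|_2=r$, then for
every $\delta\in(0,1)$,
\[
\P_{\eps,\mu}\big(\Psi_3=0,\ |S|\ge(1+\delta)\nu_2\big)\to0 .
\]
\end{thm}

\subsection{Combined procedures for the two norms}

For the $l_\infty$-norm, let $\Psi_4$ reject if
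$\sum_i\ln h(\langle v,X_i\rangle)>\ln(2d/\omega)$ for one of the $2d$ signed
coordinate vectors $v$. This test depends on $(\eps,r)$.

\begin{thm}\label{thm:ub4}
The tests $\max(\Psi_1,\Psi_2,\Psi_3)$ for $s=2$, and $\max(\Psi_1,\Psi_4)$
for $s=\infty$, have level $\alpha$. In each case of
Theorem~\ref{thm:main}(i)--(ii), their second kind error over
$\{\|\mu\|_s=r\}$ is at most the value stated there, up to $o(1)$.
\end{thm}

Theorems~\ref{thm:lb2}, \ref{thm:lbinf} and \ref{thm:ub4} together prove
Theorem~\ref{thm:main}.

\section{Discussion}\label{s:disc}

Fix $\beta\in(0,1-\alpha)$. Let $n_s^*$ be the smallest $n$ for which
$\beta_s^*\le\beta$, and let $N_1=(z_\alpha+z_\beta)\sqrt{2d}/(\eps r)^2$.

\begin{cor}\label{cor:n}
Let $d\to\infty$, with $\eps$ and $r$ arbitrary. If
$(N_1\wedge N_2)I\to\infty$, then $n_2^*\sim N_1\wedge N_2$. If
$N_\infty I\to\infty$, then $n_\infty^*\sim\ln(d)/K$. These conditions hold,
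whatever $\eps$ is, when $r^4=o(d)$ and $r^2=o(\ln d)$ respectively.
\end{cor}

Equation \eqref{eq:N} covers quite different behaviours. For instance, as
$\eps\to0$, Lemmas~\ref{lem:uni} and \ref{lem:reg} give
\[
N_2\sim\sqrt{\frac\pi2}\,\frac{d\ln r}{\eps r}\quad\text{if }r^2=2\ell,
\qquad
N_2\sim\frac{4d\ell}{\eps r^4}\quad\text{if }r^2/\ell\to\infty .
\]
With polynomial calibrations, the whole boundary is explicit.

\begin{cor}\label{cor:phase}
Let $d=\lceil n^a\rceil$ and $\eps=n^{-b}$, with $a>0$ and $0<b<1$. If
$b\le\max(\frac13,\frac12-\frac a4)$, then
$\beta_2^*=\Phi(z_\alpha-\sigma)+o(1)$ for every sequence $r$. Otherwise, let
\[
r_*^2=\begin{cases}
(a+2b-1)\ln n&\text{if } b\le\frac34(1-a),\\[2pt]
2\big(\sqrt{1-a}-\sqrt{1-a-b}\big)^2\ln n&\text{if }\frac34(1-a)<b\le1-a,\\[2pt]
2\sqrt{b\,n^{a+b-1}\ln n}&\text{if } b>1-a,
\end{cases}
\]
and let $r=c\,r_*$ with $c$ fixed. Then $\beta_2^*\to1-\alpha$ if $c<1$, and
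$\beta_2^*\to0$ if $c>1$.
\end{cor}

The first two lines are the Ingster--Donoho--Jin boundary for a sample of size
$n/d$. The dense regime, which ends at $b=1/2$ in dimension one, shrinks to
$b\le1/3$ once $a\ge2/3$.

We now return to the formulation of \citet{LMM}. Let $\underline\rho_s(M)$ be
the infimum of the $\rho>0$ for which some level-$\alpha$ test has second kind
error at most $\beta$ whenever $\|\mu\|_s\le M$ and $\eps\|\mu\|_s\ge\rho$.
This requirement is void for $\rho\ge M$. Put
\[
\rho_2=\sqrt{z_\alpha+z_\beta}\ \frac{(2d)^{1/4}}{\sqrt n},\qquad
\rho_\infty=\sqrt{\frac{2\ln d}{n}} .
\]

\begin{cor}\label{cor:rho}
For all $n\ge1$, $d\ge2$ and $M>0$, we have
$\underline\rho_s(M)\asymp M\wedge(\rho_s+M/n)$, with constants depending only
on $(\alpha,\beta)$. If $n,d\to\infty$ and $\rho_s\le M=o(n\rho_s)$, then
$\underline\rho_s(M)\sim\rho_s$.
\end{cor}

In this range, the upper and lower constants of their theorem therefore merge
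asymptotically, and do not depend on $M$.

Some questions remain. We have not described the critical windows, nor the
exact risk when $n$ or $d$ stays bounded. The exact adaptation in
Theorem~\ref{thm:main}(iii) concerns the $l_2$-norm only. Finally, $\Psi_2$
and $\Psi_3$ are exhaustive scans, and we make no claim about polynomial-time
tests.

\section{Proof of Theorems~\ref{thm:lb2} and \ref{thm:lbinf}}\label{s:plb}

Given a prior on $\{\|\mu\|_s=r\}$, let $\P_\pi$ be the law of the sample and
$L=d\P_\pi/d\P_0$. If $0\le\tilde L\le L$, every level-$\alpha$ test satisfies
$\P_\pi(\Psi=0)\ge\E_0[\tilde L\un_{\Psi=0}]$. Hence
\begin{equation}\label{eq:basic}
\beta_s^*\ge(1-\alpha)\E_0\tilde L-(\Var_0\tilde L)^{1/2}.
\end{equation}
To get the Gaussian limit, we use an $L^2$ approximation in the manner of
\citet{Jan}.

\begin{lem}\label{lem:L2}
Let $s=2$, $d\to\infty$, $n\eps\to\infty$ and $\sigma\to\sigma_0<\infty$. If
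$0\le\tilde L\le L$, $\E_0\tilde L\to1$ and
$\limsup\E_0\tilde L^2\le e^{\sigma_0^2}$, then
$\liminf\beta_2^*\ge\Phi(z_\alpha-\sigma_0)$.
\end{lem}

\begin{proof}
Given $S$, $n\|\bar X\|_2^2$ is chi-squared with $d$ degrees of freedom and
noncentrality $|S|^2r^2/n$. Moreover $|S|/(n\eps)\to1$ in probability. So $W$
converges in law to $Z+\sigma_0$ under $\P_\pi$, and to $Z$ under $\P_0$. Let
$g(z)=e^{\sigma_0z-\sigma_0^2/2}$ and $g_k=g\wedge k$. Since
$\E_0|L-\tilde L|\to0$, we have $\E_0[\tilde Lg_k(W)]\to\E[g(Z)g_k(Z)]$. As
$\E g(Z)^2=e^{\sigma_0^2}$, it follows that
\[
\limsup\E_0(\tilde L-g_k(W))^2\le\E(g(Z)-g_k(Z))^2 .
\]
The function $g_k$ is positive and nondecreasing. Among level-$\alpha$ tests,
$\E_0[g_k(W)\un_{\Psi=0}]$ is thus minimized by thresholding $W$, and the
minimum tends to $\E[g_k(Z)\un_{Z\le z_\alpha}]$. Letting $k\to\infty$ gives
the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb2}}

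Write $J=J_2$ and $\nu=\nu_2$. The first claim is trivial if
$\sigma\to\infty$. Taking subsequences and halving $\delta$, we may assume
that one of (R1)--(R3) holds, and that we are in one of two settings:
\begin{itemize}
\item[(I)] $m\to\infty$, $n\le(1-2\delta)N_2$ and $\sigma\to\sigma_0<\infty$;
\item[(II)] the setting of Theorem~\ref{thm:main}(ii). We then take any
$\delta\in(0,1/2)$ and put $\sigma_0=0$.
\end{itemize}
Let $p=1$ in (R1), $p=\P(\Lambda\le(1-\delta)J)$ in (R2), and
$p=\P(|S|\le(1-\delta)\nu)$ in (R3). We shall construct $0\le\tilde L\le L$
such that
\begin{equation}\label{eq:goal}
\E_0\tilde L=p+o(1),\qquad
\E_0\tilde L^2\le p^2+e^{\sigma_0^2}-1+o(1).
\end{equation}
This suffices. In (I), Lemmas~\ref{lem:reg} and \ref{lem:Lambda} give
$p\to1$, and Lemma~\ref{lem:L2} applies since $n\eps\ge m$. In (II), the same
two lemmas give $\lim_{\delta\to0}\liminf p=\P(\Sigma\le\nu_0)$, and we use
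\eqref{eq:basic}. For (R3), note here that $n\eps\sim m$, so that $|S|/m\to1$
in (I) and $|S|$ converges in law to $\Sigma$ in (II).

Take $\mu=ru$ with $u$ uniform on the unit sphere. Then $L=\E_uL_u=\E_SL_S$,
where
\[
L_u=\prod_{i=1}^nh(\langle u,X_i\rangle),\qquad
L_S=\E_u\prod_{i\in S}e^{r\langle u,X_i\rangle-r^2/2}.
\]
Let $(v,S')$ be an independent copy of $(u,S)$. Put
$\Theta=\langle u,v\rangle$, $B=|S\cap S'|$ and $\tau=r^4/(2d)$. The variable
$B$ is binomial with mean $\lambda$, and $\sigma^2=\tau\lambda^2$. Gaussian
integration and Lemma~\ref{lem:sphere}(a) give
\begin{equation}\label{eq:two}
\E_0[L_uL_v]=\big(1+\eps^2(e^{r^2\Theta}-1)\big)^n
\le e^{\lambda(e^{r^2\Theta}-1)},\qquad
\E_0[L_SL_{S'}]\le e^{\tau B^2}.
\end{equation}
Suppose that $t_0\in(0,1]$, $\xi_0:=\lambda r^4e^{t_0r^2}/d\to0$ and
$\sigma\to\sigma_0$. For $t\le t_0$, Taylor's formula gives
$\lambda(e^{r^2t}-1)\le\sigma\sqrt{2d}\,t+\xi_0dt^2/2$. Write
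$e^{\xi_0dt^2/2}=\E e^{\sqrt{\xi_0d}\,tZ}$ and apply
Lemma~\ref{lem:sphere}(a). We obtain
\begin{equation}\label{eq:local}
\E\big[e^{\lambda(e^{r^2\Theta}-1)}\un_{\Theta\le t_0}\big]
\le\E e^{(\sqrt2\sigma+\sqrt{\xi_0}Z)^2/2}\to e^{\sigma_0^2}.
\end{equation}

\subsubsection*{Regime (R1)}

Take $\tilde L=L$. By Lemma~\ref{lem:reg}, $\sigma\to\sigma_0$ in both
settings. If $r$ is bounded, \eqref{eq:local} applies with $t_0=1$, since
$\xi_0=O(d^{-1/2})$. If $\eps$ is bounded away from $0$, then
$\tau B^2\le\sigma^2/\eps^4$ is bounded and tends to $\sigma_0^2$ in
probability. In both cases, \eqref{eq:two} yields \eqref{eq:goal}.

\subsubsection*{Regime (R2)}

Lemmas~\ref{lem:uni} and \ref{lem:reg} give $\kappa\ge1/20$, $\eta\to0$,
$1/\eta\le20r^2$, $J\sim\frac d2\ln(1/\eta)$ and $\lambda\le me^{-r^2/4}$. In
(I) we have $m\le J/\kappa$. Hence, in both settings,
\begin{equation}\label{eq:m}
m\le Cd\ln(1/\eta).
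\end{equation}
Let $\xi=\eta^{\delta/8}$ and $A=\kappa/\xi^2$. Define
$\tilde L=\E_u\tilde L_u$, where $\tilde L_u=L_u\un_{\mathcal G_u}$ and
\[
\mathcal G_u=\big\{\ln L_u\le(1-\delta)J\big\}\cap
\Big\{\sum_{i=1}^n\big(\ln h(\langle u,X_i\rangle)-A\big)_+\le\xi d\Big\}.
\]

We first show that the second condition holds under $\P_{\eps,ru}$ with
probability tending to one. By Lemma~\ref{lem:uni}(d),
$\E\ln^2h(Y_1)\le C\kappa K$. In (I), we use $(z-A)_+\le z^2/A$ and Markov's
inequality. The failure probability is at most
$Cn\kappa K/(A\xi d)\le C\xi J/d\to0$. In (II), it is at most
$n\P(\ln h(Y_1)>A)\le Cm\xi^4\to0$. Thus $\E_0\tilde L=p+o(1)$.

By rotation invariance, $\E_0[\tilde L_u\tilde L_v]$ is a function
$\Gamma(\Theta)$, and $\E_0\tilde L^2=\E\Gamma(\Theta)$. We split this
expectation at $1/8$ and at $t_1=1-\eta/\xi^4=1-\eta^{1-\delta/2}$.

\medskip\noindent\emph{The range $\Theta>t_1$.}
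We have $\Gamma\le e^{(1-\delta)J}$. By Lemma~\ref{lem:sphere}(b),
\[
\P(\Theta>t_1)\le(2\eta^{1-\delta/2})^{(d-1)/2}=e^{-(1-\delta/2+o(1))J}.
\]
The contribution of this range tends to $0$.

\medskip\noindent\emph{The range $1/8<\Theta\le t_1$.}
Let $\bar w=w\wedge e^A$ and $g=w\wedge1$. On $\mathcal G_u$,
\[
L_u\le e^{\xi d}\prod_i\big(h(\langle u,X_i\rangle)\wedge e^A\big)
\le e^{\xi d}\prod_i\big(1-\eps+\bar w(\langle u,X_i\rangle)\big).
\]
Let $Z,Z'$ be jointly Gaussian and standard, with correlation $t$. Since
$\E\bar w(Z)\le\eps$ and $\bar w\le e^Ag$,
\[
\Gamma(t)\le\exp\big(2\xi d+ne^{2A}\,\E[g(Z)g(Z')]\big).
\]
The hypercontractive inequality of \citet{Nel} states that
$\E[g(Z)g(Z')]\le\|g\|_{1+t}^2$ for $t\in[0,1]$, with norms taken under
$\phi$. We have $\|g\|_1\le\eps$, and $\|g\|_2^2\le2I$ by
Lemma~\ref{lem:uni}(a). With $\vartheta=(1-t)/(1+t)$, H\"older's inequality
gives
\[
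\|g\|_{1+t}^2\le\|g\|_1^{2\vartheta}\|g\|_2^{2(1-\vartheta)}
\le2I(\eps^2/I)^\vartheta\le2Ie^{-(1-t)r^2/8}.
\]
For $t\le t_1$ we have $(1-t)r^2\ge\kappa/\xi^4$. By \eqref{eq:m},
\[
ne^{2A}\,\E[g(Z)g(Z')]\le
Cd\ln(1/\eta)\exp\big(-\kappa(\xi^{-4}/8-2\xi^{-2})\big)=o(d).
\]
So $\Gamma\le e^{o(d)}$ uniformly on this range. As
$\P(\Theta>1/8)\le e^{-(d-1)/128}$, its contribution tends to $0$.

\medskip\noindent\emph{The range $\Theta\le1/8$.}
In (I), \eqref{eq:local} applies with $t_0=1/8$, because
$\xi_0\le Cr^4e^{-r^2/8}\ln(20r^2)\to0$. The contribution is at most
$e^{\sigma_0^2}+o(1)$, and $p\to1$.

In (II), expand $\tilde L_u$ in Hermite polynomials of the $n$ variables
$\langle u,X_i\rangle$. This gives $\Gamma(t)=\sum_{k\ge0}c_kt^k$, with
$c_k\ge0$ and $c_0=(\E_0\tilde L)^2$. Hence
$\Gamma(t)\le c_0+8|t|\Gamma(1/8)$ for $|t|\le1/8$. By \eqref{eq:two},
$\Gamma(1/8)\le e^m=O(1)$, and $\Gamma(t)\le1$ for $t<0$. The contribution is
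thus at most $c_0+C\E|\Theta|=p^2+o(1)$. This proves \eqref{eq:goal}.

\subsubsection*{Regime (R3)}

Let $\delta'$ be given by \eqref{eq:margin} in Lemma~\ref{lem:reg}. By that
lemma and \eqref{eq:gamma}, $\tau\nu\le r^2\gamma/2\le C\ell$. Fix
$\theta\in(0,1)$ such that $\theta\tau\nu\le\ell/2$. Define
\begin{gather*}
\mathcal G_S=\big\{\ln L_T\le(1-\delta')\ell|T|
\text{ for all }T\subset S\text{ with }|T|\ge\theta\nu\big\},\\
\tilde L=\E_S\big[L_S\un_{\mathcal G_S}\un_{|S|\le(1-\delta)\nu}\big].
\end{gather*}
A set $S$ with $|S|\le\nu$ has at most $(e/\theta)^j$ subsets of size
$j\ge\theta\nu$.

\medskip\noindent\emph{First moment.}
Work under $\P_\pi$ given $S$, with $|S|\le(1-\delta)\nu$. Let $T\subset S$
have size $j\ge\theta\nu$. Put $D=d-1$ and $q=jr^2/D$, so that
$q\le(1-\delta/2)\gamma$. Lemma~\ref{lem:sphere}(c), with
$z=r\sqrt{jU_T}$, gives
\[
\ln L_T\le\frac{jr^2}2G(q)+\frac{q}{2(1+q)}(U_T-D-jr^2).
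\]
By \eqref{eq:margin}, the first term is at most $(1-2\delta')j\ell$. The
variable $U_T$ is chi-squared with noncentrality $jr^2$, and
$d+2jr^2\le2D(1+q)$. Apply Lemma~\ref{lem:chi} with $y=j\sqrt\ell$. With
probability at least $1-e^{-y}$, the second term is at most
\[
\tfrac12+y+\sqrt{2jr^2qy}\le Cj\ell^{3/4}\le\delta'j\ell .
\]
So $\mathcal G_S$ fails with probability at most
$\sum_{j\ge1}(e^{1-\sqrt\ell}/\theta)^j\to0$, and $\E_0\tilde L=p+o(1)$.

\medskip\noindent\emph{Large intersections.}
Let $T=S\cap S'$ have size $j\ge\theta\nu$. Under $\P_0$ and given
$(X_i)_{i\in T}$, the variables $L_S$ and $L_{S'}$ are independent with mean
$L_T$. Therefore
\[
\E_0[L_SL_{S'}\un_{\mathcal G_S}]\le
\E_0\big[L_T^2\un_{\ln L_T\le(1-\delta')j\ell}\big]\le\eps^{-(1-\delta')j}.
\]
Since $\P(B=j,|S|\le\nu)\le(e\eps/\theta)^j$, these pairs contribute at most
$\sum_{j\ge1}(e\eps^{\delta'}/\theta)^j\to0$ to $\E_0\tilde L^2$.

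\medskip\noindent\emph{Small intersections.}
By \eqref{eq:two}, the remaining pairs contribute at most
\[
p^2+\E\big[(e^{\tau B^2}-1)\un_{B<\theta\nu}\big].
\]
The expectation vanishes if $\theta\nu\le1$, so assume $\theta\nu>1$. In both
settings we then have $m\le C\nu$. Hence $\lambda\le C\eps\nu$ and
$\tau\lambda\le C\eps\ell\to0$. In (II), this gives
$\sigma^2=\tau\lambda^2\to0$. As $\E(\sqrt\tau B-\sigma)^2\le\tau\lambda$, we
get $\tau B^2\to\sigma_0^2$ in probability in both settings.

Fix $k\ge6$. On $\{B\le k\lambda\}$ the variable $\tau B^2$ is bounded, so
this part of the expectation is at most $e^{\sigma_0^2}-1+o(1)$. For
$k\lambda<j<\theta\nu$, we use
\[
\P(B=j)e^{\tau j^2}\le(e\lambda e^{\tau j}/j)^j .
\]
The function $t\mapsto e\lambda e^{\tau t}/t$ is convex. It equals
$e/k+o(1)$ at $k\lambda$, and it is at most $C\sqrt\eps$ at $\theta\nu$. These
$j$ therefore contribute at most $\sum_{j\ge1}(3/k)^j\le6/k$. Letting
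$k\to\infty$ proves \eqref{eq:goal}, and the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:lbinf}}

Let $\mu$ be uniform on $\{re_1,\dots,re_d\}$, where $(e_j)$ is the canonical
basis. Put $L_j=\prod_ih(X_{ij})$ and
$\tilde L=d^{-1}\sum_jL_j\un_{L_j\le d^{1-\delta}}$. Then
$\E_0\tilde L=\P(\Lambda\le(1-\delta)J_\infty)$. The $L_j$ are independent
under $\P_0$, so $\Var_0\tilde L\le d^{-\delta}$. Both claims follow from
\eqref{eq:basic} and Lemma~\ref{lem:Lambda}, on letting this $\delta$ tend
to $0$.\qed

\section{Proof of Theorems~\ref{thm:ub1}--\ref{thm:ub4}}\label{s:pub}

\subsection{Proof of Theorem~\ref{thm:ub1}}

The threshold of $\Psi_1$ tends to $z_\alpha$. If $\sigma\to\sigma_0<\infty$,
then $W$ converges in law to $Z+\sigma_0$, as in Lemma~\ref{lem:L2}. If
$\sigma\to\infty$, the same representation shows that $W\to\infty$ in
probability. This proves the first claim.

Given $(S,Y_1,\dots,Y_n)$, the projection of $\sqrt n\bar X$ on $u^\perp$ is
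Gaussian with identity covariance. So $n\|\bar X\|_2^2$ is stochastically
larger than a central $\chi^2_{d-1}$ variable. The central limit theorem
gives \eqref{eq:cond}.\qed

\subsection{Proof of Theorem~\ref{thm:ub2}}

Under $\P_0$, the exponential of the left side of \eqref{eq:test2} has mean
one. The level follows from Markov's inequality and
$\sum_{\mathbf j}((1+|j_1|)j_2j_3)^{-2}\le7$.

For the power, choose
\[
j_1=\Big\lfloor\frac d2\ln\lambda\Big\rfloor,\qquad j_2=\lfloor dr^2\rfloor,
\qquad j_3=\Big\lceil\frac12\ln\frac1\eta+\ln\ln\frac1\eta\Big\rceil .
\]
Take $v\in\mathcal N_{\mathbf j}$ nearest to $u$, so that
$t=\langle u,v\rangle=1-o(\eta)$. We mark with a prime the objects attached to
$(\eps_{\mathbf j},r_{\mathbf j})$, and call $\Lambda'$ the left side of
\eqref{eq:test2}.

\medskip\noindent\emph{The threshold.}
Since $\eps^2\le I\le2\eps^2e^{r^2}$, we have
$|\ln\lambda|\le r^2+|\ln m|+1$. The right side of \eqref{eq:test2} is thus
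\[
(1+o(1))J_2+O\big(\ln d+\ln r+\ln(2+m)\big).
\]
Here $\ln d=o(J_2)$, and $\ln(2+m)=o(J_2+nK)$ because $nK\ge m/20$. If
$\eta\le1/r$, then $J_2\ge cd\ln r$. Otherwise $nK=m\kappa\ge mr/2$. In both
cases $\ln r=o(J_2+nK)$. So the threshold is $J_2+o(J_2+nK)$.

\medskip\noindent\emph{The statistic.}
We have $e^{-1/d}\le\eps'/\eps\le1$ and $0\le r-r'\le1/(dr)$. Uniformly on
$\{|y|\le5r\}$, it follows that $w'/w\to1$, $h'/h\to1$ and
$|h-h'|=o(\eps+w)$. On the complement, $h'\ge1/2$ and
\[
\int_{|y|>5r}(\eps^2+w^2+w'^2)\phi\le6\eps^2e^{r^2}\bar\Phi(3r)=o(I).
\]
Consequently
\[
\KL(Q,Q')\le\int\frac{(h-h')^2}{h'}\phi=o(I),\qquad
\int\frac{ww'}{h'}\phi=O(I).
\]
The projections $\langle v,X_i\rangle$ follow the mixture with parameters
$(\eps,rt)$. The function $\ln h'$ is convex, with derivative $r'w'/h'$.
Hence
\begin{align*}
\frac1n\E(\Lambda-\Lambda')
&=\KL(Q,Q')+\eps\,\E\big[\ln h'(r+Z)-\ln h'(rt+Z)\big]\\
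&\le o(I)+(1-t)rr'\int\frac{ww'}{h'}\phi=o(I)+o(\eta r^2I)=o(K).
\end{align*}
Also $\E(\Lambda'-\Lambda)_+\le\E e^{\Lambda'-\Lambda}=1$. Thus
$\E|\Lambda-\Lambda'|\le o(nK)+2=o(J_2+nK)$, and Markov's inequality
concludes.\qed

\subsection{Proof of Theorem~\ref{thm:ub3}}

By Lemma~\ref{lem:chi}, the left side of \eqref{eq:test3} exceeds $y>0$ with
null probability at most $e^{-y}$. A union bound gives the level.

The event $\{1\le|S|<n\eps/\sqrt\ell\}$ has vanishing probability. Indeed, it
is empty if $n\eps\le\sqrt\ell$, and Chebyshev's inequality applies otherwise.
We may therefore condition on a set $S$ whose size $j$ is at least
$\max\{(1+\delta)\nu_2,n\eps/\sqrt\ell\}$. Then $n\le j\sqrt\ell e^\ell$. For
$T=S$, the right side of \eqref{eq:test3} is at most
\[
j\ln(en/j)+2\ln j+\ln\ln n+C\le(1+o(1))j\ell .
\]
The variable $U_S-d$ has mean $jr^2$ and variance $2d+4jr^2$. Since
$j^2\ge\nu_2$ and $\nu_2r^4/d\sim r^2\gamma\asymp\ell$, this variance is
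$o(j^2r^4)$. So $\hat\gamma_S=(1+o_\P(1))jr^2/d$, uniformly in $j$. In
particular $\hat\gamma_S\ge(1+\delta/2)\gamma$ with probability tending to
one. By \eqref{eq:margin}, the left side of \eqref{eq:test3} is then at least
$(1+2\delta'-o_\P(1))j\ell$, and the test rejects.\qed

\subsection{Proof of Theorem~\ref{thm:ub4}}

The test $\Psi_4$ has level $\omega$ by Markov's inequality, so both combined
tests have level $\alpha$. We argue along subsequences.

Let $s=2$ and $m\to\infty$. Theorem~\ref{thm:ub1} bounds the error by
$\Phi(z_\alpha-\sigma)+o(1)$. Suppose now that $n\ge(1+\delta)N_2$. In (R1),
$\sigma\to\infty$ by Lemma~\ref{lem:reg}. In (R2), we have
$nK\ge(1+\delta)J_2$, and $\Lambda/(nK)\to1$ in probability by
Lemma~\ref{lem:Lambda}. In (R3), we have $m\ge(1+\delta)\nu_2$, and
$|S|/m\to1$ in probability. The error thus tends to $0$ by
Theorems~\ref{thm:ub1}, \ref{thm:ub2} and \ref{thm:ub3} respectively, the last
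two being used with a smaller $\delta$.

Let $s=2$ and $m\to m_0$. If $m_0=0$, or in (R1), the stated value is
$1-\alpha$ and \eqref{eq:cond} suffices. Otherwise, let $\mathcal E$ be the
event $\{\Lambda\le J_2+\delta(J_2+nK)\}$ in (R2), and
$\{|S|<(1+\delta)\nu_2\}$ in (R3). By Theorems~\ref{thm:ub2} and
\ref{thm:ub3} and by \eqref{eq:cond}, the error is at most
\[
\P(\Psi_1=0,\mathcal E)+o(1)\le(1-\alpha)\P(\mathcal E)+o(1).
\]
We let $\delta\to0$, using Lemma~\ref{lem:Lambda} in (R2) and the Poisson
limit of $|S|$ in (R3).

For $s=\infty$, $\Psi_4$ rejects as soon as
$\Lambda>\ln(2d/\omega)=(1+o(1))J_\infty$. By \eqref{eq:cond}, for every
$\delta>0$ the error is at most
$(1-\alpha)\P(\Lambda\le(1+\delta)J_\infty)+o(1)$. Lemma~\ref{lem:Lambda}
concludes.\qed

\section{Proof of the corollaries}\label{s:pcor}

\subsection{Proof of Corollary~\ref{cor:n}}

The risk is nonincreasing in $n$, and $\sigma=(z_\alpha+z_\beta)n/N_1$. At
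$n=\lfloor(1-\delta)(N_1\wedge N_2)\rfloor$, Theorem~\ref{thm:main} gives
$\liminf\beta_2^*>\beta$. At $n=\lceil(1+\delta)(N_1\wedge N_2)\rceil$, we get
$\limsup\beta_2^*<\beta$, from Theorem~\ref{thm:ub1} when $N_1\le N_2$ and
from Theorem~\ref{thm:main} otherwise. The case $s=\infty$ follows directly
from Theorem~\ref{thm:main}. The last claim follows from
$N_1I\ge c\sqrt d/r^2$, $\nu_2\ge2d/(1+r^2)^2$ and $\nu_\infty\ge2\ln(d)/r^2$;
see Lemmas~\ref{lem:uni} and \ref{lem:reg}.\qed

\subsection{Proof of Corollary~\ref{cor:phase}}

Recall that $n/N_2=m/\nu_2$. First let $b\le\max(\frac13,\frac12-\frac a4)$,
so that $m\ge\lambda\to\infty$. By Theorems~\ref{thm:main} and \ref{thm:ub1},
it suffices to show that $n\le N_2/2$ when $\sigma$ is bounded. For bounded
$r$, this is Lemma~\ref{lem:reg}. If $r\to\infty$ with $\sigma$ bounded, then
$b>\frac12-\frac a4$, so $b\le\frac13$. As $r^2\gamma\to\infty$ in (R2) and
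(R3), we get $\nu_2\gg d/r^4\ge c\lambda^2\ge cn\eps\ge cm$.

In the remaining cases, $\sigma\to0$ for $r\asymp r_*$. If $b>1-a$, we are in
(R3) with $\gamma\sim4\ell/r^2$. Then $m\sim n\eps\to\infty$ and
$m/\nu_2\sim(r/r_*)^4$, so Theorem~\ref{thm:main}(i) applies.

If $b\le1-a$, write $r^2=2t\ln n$. By Lemma~\ref{lem:uni}(a),
\[
I\asymp\eps\bar\Phi(x)+\eps^2e^{r^2}\Phi(x-r)=n^{-\iota(t)+o(1)},
\]
where $\iota(t)=2b-2t$ for $t\le b/3$, and $\iota(t)=(b+t)^2/(4t)$ for
$b/3\le t\le b$. Also $\nu_2=n^{a+o(1)}$ by \eqref{eq:gamma} and
Lemma~\ref{lem:reg}. The function $\iota$ is strictly decreasing on $(0,b]$,
and equals $1-a$ at $t_*=r_*^2/(2\ln n)$. For $t<t_*$, we get
$\nu_2\to\infty$ and $m/\nu_2\to0$. For $t_*<t\le b$, both $m$ and $m/\nu_2$
tend to infinity. The same holds for $t>b$, where $m\sim n^{1-b}$ and
$\nu_2=o(d)$. Theorem~\ref{thm:main}, applied along subsequences,
concludes.\qed

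\subsection{Proof of Corollary~\ref{cor:rho}}

Given $S$, the vector $\sqrt n\bar X$ is Gaussian with identity covariance and
mean $|S|\mu/\sqrt n$. Consider the level-$\alpha$ test based on its
$l_s$-norm. By standard chi-squared and Gaussian tail bounds, its error is at
most $\beta/2$ when this mean has norm at least $C\sqrt n\rho_s$. As
$d\to\infty$, its error stays below a constant smaller than $\beta$ when the
norm is at least $(1+\delta)\sqrt n\rho_s$. If $\|\mu\|_s\le M$ and
$\eps\|\mu\|_s\ge\rho$, Chebyshev's inequality gives
$\P(|S|<(1-\delta)n\eps)\le M/(\delta^2n\rho)$. Both upper bounds follow.

For the lower bounds, take first $\eps=c/n$ and $r=M$. Every level-$\alpha$
test has error at least $(1-c)(1-\alpha)$, so $\underline\rho_s\ge cM/n$ for
small $c$. Next take $\eps=1/2$ and $r=M\wedge c\rho_s$, with the priors of
Section~\ref{s:plb}. Then $\Var_0L\le e^{\tau n^2}-1$ for $s=2$, and
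$\Var_0L\le(e^{nr^2}-1)/d\le2c^2$ for $s=\infty$. Both bounds are uniformly
small with $c$, so \eqref{eq:basic} gives $\underline\rho_s\ge r/2$.

Finally, take $\eps=1-\delta$ and $r=\rho_s\le M$, so that $m\to\infty$. For
$s=2$, we have $\sigma=(1-\delta)^2(z_\alpha+z_\beta)$, and $n\le N_2/2$ by
Lemma~\ref{lem:reg}. For $s=\infty$, we have
$nK\le n\eps r^2/2=(1-\delta)\ln d$. Theorem~\ref{thm:main} gives
$\underline\rho_s\ge(1-\delta)\rho_s$ from some rank on.\qed

\appendix
\section{Chi-squared and spherical distributions}

The first bound below is Chernoff's. The second is due to \citet{Bir}.

\begin{lem}\label{lem:chi}
Let $U$ be chi-squared with $d$ degrees of freedom and noncentrality $a$. If
$a=0$, then $\P(U\ge d(1+t))\le e^{-dtG(t)/2}$ for $t>0$. For all $a\ge0$ and
$y>0$, $\P(U\ge d+a+2\sqrt{(d+2a)y}+2y)\le e^{-y}$.
\end{lem}

\begin{lem}\label{lem:sphere}
Let $\Theta$ be a coordinate of a uniform unit vector of $\R^d$, $d\ge3$. Put
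$D=d-1$ and $\psi(z)=\ln\E e^{z\Theta}$.
\begin{enumerate}
\item[(a)] $\psi(z)\le z^2/(2d)$ for $z\in\R$.
\item[(b)] $\P(\Theta\ge t)\le(1-t^2)^{D/2}$ for $t\in[0,1]$.
\item[(c)] $\psi(z)\le\frac D2qG(q)+\frac{z^2}{2D(1+q)}$ for $z,q\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
The variable $\Theta$ is symmetric, and its even moments are at most those of
$Z/\sqrt d$. This gives (a). Its density is proportional to
$(1-y^2)^{D/2-1}$. For (b), substitute $1-y^2=(1-t^2)(1-\tilde y^2)$ in the
tail integral, and note that $dy\le(1-t^2)\,d\tilde y$ because
$y\ge\tilde y$.

For (c), an integration by parts gives
$D\,\E[\Theta e^{z\Theta}]=z\,\E[(1-\Theta^2)e^{z\Theta}]$. By Jensen's
inequality, $D\psi'(z)\le z(1-\psi'(z)^2)$. So $\psi'(z)$ is at most the root
$t\in[0,1)$ of $Dt=z(1-t^2)$. This root is the derivative in $z$ of
$\sup_{0\le t<1}\{zt+\frac D2\ln(1-t^2)\}$, and the supremum therefore bounds
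$\psi(z)$. It remains to use
\[
zt\le\frac{z^2}{2D(1+q)}+\frac D2(1+q)t^2,\qquad
(1+q)t^2+\ln(1-t^2)\le q-\ln(1+q).\qedhere
\]
\end{proof}

\section{The unidimensional mixture}\label{app:uni}

Let $Y=rV+Z$, where $V$ is an independent Bernoulli$(\eps)$ variable, so that
$Y$ has law $Q$. Note that $\ln w(r+Z)=r(Z-x)$, that $x>-r/2$, and that
$\int_{w>1}w\phi=\eps\bar\Phi(x)$. Let $\Delta(x)=\E[Z-x\mid Z>x]$. We use the
following standard facts on the Mills ratio. The function $\Delta$ is
decreasing, $\Delta(x)\le1+(-x)_+$, $\Delta(x)\le1/x$ for $x>0$, and
$\phi(x)\le(1+x_+)\bar\Phi(x)$. In particular,
\begin{equation}\label{eq:mills}
\E(Z-x)_+^2=2\int_x^\infty\Delta\bar\Phi\le2\Delta(x)^2\bar\Phi(x).
\end{equation}

\begin{lem}\label{lem:uni}
The constants below are absolute. For all $\eps$ and $r$,
\[
\eps^2\le I\le\eps,\qquad
\frac{\eps^2r^2}2\le K\le\min\Big\{\frac{r^2I}2,\ \eps^2(e^{r^2}-1)\Big\},
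\qquad\Var\ln h(Y)\le CK(1+\kappa).
\]
If $\eps\le1/2$ and $r\ge1$, then moreover:
\begin{enumerate}
\item[(a)] $I/2\le\int(w\wedge w^2)\phi\le2I$ and $\kappa\ge1/20$;
\item[(b)] $|I-\eps\bar\Phi(x)|\le8\eps\phi(x)/r$ if $x\le r/2$;
\item[(c)] $\ln h(Y)=Vr(Z-x)_++R$ with $|\E R|+\E R^2\le CI$, so that
$K=\eps\bar\Phi(x)\,r\Delta(x)+O(I)$ and $\kappa\le2r\Delta(x)+C$;
\item[(d)] $\E\ln^2h(Y)\le C\kappa K$.
\end{enumerate}
\end{lem}

\begin{proof}
The variable $(w/h)(Y)\in[0,1]$ has mean $\eps$ and second moment $I$. This
gives the bounds on $I$. The variational formula for $K$, applied to
$y\mapsto\eps ry$, gives $K\ge\eps^2r^2/2$. The inequality $K\le r^2I/2$ is
the Gaussian logarithmic Sobolev inequality
$\int h\ln(h)\phi\le\frac12\int(\partial_yh)^2h^{-1}\phi$ of \citet{Gro}. Also
$K\le\int(h-1)^2\phi=\eps^2(e^{r^2}-1)$. We prove the variance bound last.

(a) The first claim follows from $\max(\frac12,w)\le h\le1+w$. For $h\ge1/2$,
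we have $h\ln h-h+1\ge(\sqrt h-1)^2\ge(h-1)^2/(6h)$. Since $w=h-1+\eps$, we
get $I\le12K+4\eps^2\le20K$.

(b) We have $I=\eps\,\E(w/h)(r+Z)$ and $|w/h-\un_{w>1}|\le2e^{-|\ln w|}$. As
$|x|\le r/2$,
\[
\E e^{-r|Z-x|}\le\phi(x)\int e^{-(r-|x|)|y|}dy\le4\phi(x)/r .
\]

(c) Write $R=(1-V)(\ln w(Z))_++g(Y)$, where $g=\ln h-(\ln w)_+$. The first two
moments of the first term are at most $\int_{w>1}w\phi\le2I$. Next,
\[
\E g(Y)=\int(hg-h+1)\phi,\qquad \E g(Y)^2=\int hg^2\phi .
\]
On $\{w\le1\}$, we have $h\in[\frac12,2]$, so $hg-h+1$ and $hg^2$ are
$O((h-1)^2)=O(w^2+\eps^2)$. On $\{w>1\}$, we have $0\le g\le\ln2$, so both are
$O(w)$. We conclude with (a).

(d) By (c), \eqref{eq:mills} and $I\le400\kappa K$, it suffices to bound
$\eps\bar\Phi(x)r^2\Delta(x)^2$. If $x>r/2$, then $r\Delta(x)\le2$, and this
quantity is at most $8I$. If $x\le r/2$, then (b) gives
$I\le13\eps\bar\Phi(x)$, and (c) gives $\eps\bar\Phi(x)r\Delta(x)\le CK$. The
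quantity is then at most $CK^2/I$.

The variance bound follows from (d) when $\eps\le1/2$ and $r\ge1$. If $r<1$,
the inequality $h\ln^2h\le(h-1)^2$ gives
$\E\ln^2h(Y)\le2\eps^2r^2\le4K$. If $\eps>1/2$, we use that $\ln h$ is
$r$-Lipschitz. The variance is then at most $r^2(1+r^2)$, and
$r^2\le8K\le8\kappa$.
\end{proof}

\begin{lem}\label{lem:reg}
We always have $\gamma\ge2/(1+r^2)$. Let $n,d\to\infty$.
\begin{itemize}
\item In (R1), if $m\to\infty$ and $n\ge N_2/2$, then $\sigma\to\infty$. If
$m$ is bounded, then $r$ is bounded, $\sigma\to0$ and $\nu_2\to\infty$.
\item In (R2), $\eta\to0$, $1/\eta\le20r^2$, $J_2\sim\frac d2\ln(1/\eta)$ and
$I\ge\eps^2e^{r^2/4}$.
\item In (R3), $x\to-\infty$, $I\sim\eps$, $\gamma$ is bounded,
$r^2G(\gamma)\sim2\ell$ and $r^2\gamma\asymp\ell$. For each $\delta\in(0,1)$
there is $\delta'>0$ such that
\begin{equation}\label{eq:margin}
\frac{r^2}2G\big((1-\tfrac\delta2)\gamma\big)\le(1-2\delta')\ell,\qquad
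\frac{r^2}2G\big((1+\tfrac\delta2)\gamma\big)\ge(1+2\delta')\ell .
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
Since $2\kappa\le r^2$, we have $\gamma/2\ge G(\gamma)=1-\eta\ge1/(1+r^2)$.

(R1) Let $m\to\infty$ and $n\ge N_2/2$. If $r$ is bounded, then
$Cn\eps^2r^2\ge nK\ge J_2/2\ge cd$, so $\sigma\to\infty$. If $\eps\ge c$ and
$r\ge1$, then $m\ge\nu_2/2\ge d/(4r^4)$, so
$\sigma\ge cmr^2/\sqrt d\ge c\sqrt m/2\to\infty$. Now let $m$ be bounded. Then
$\eps^2\le m/n\to0$, so $r$ is bounded. Hence $\sigma\le mr^2/\sqrt{2d}\to0$
and $\nu_2\ge cd$.

(R2) By Lemma~\ref{lem:uni},
$1/20\le\kappa\le2r+2(r^2/2-\ell)_++C=o(r^2)$. This gives the claims on
$\eta$. The relation $\gamma/\ln(1+\gamma)=1/\eta$ then gives
$\ln(1+\gamma)\sim\ln(1/\eta)$. Finally, $w/h$ is increasing and
$r^2\le3\ell$, so
\[
I\ge\frac\eps2\,\frac{w(r)}{h(r)}\ge\frac\eps4\min(1,\eps e^{r^2/2})
\ge\frac{\eps^2}4e^{r^2/3}.
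\]

(R3) Here $x\le-cr$. By Lemma~\ref{lem:uni}(b) and (c),
$I=\eps(1+O(e^{-c^2r^2/2}))$ and $\kappa=r^2/2-\ell+O(1)$. So
$G(\gamma)=(2\ell+O(1))/(1+r^2)$, which stays away from $1$, and $\gamma$ is
bounded. On bounded intervals, the derivative of $G$ lies between two positive
constants, and $G(0)=0$. The other claims follow.
\end{proof}

\begin{lem}\label{lem:Lambda}
Let $s\in\{2,\infty\}$, $n\to\infty$ and $J=J_s\to\infty$. If $m\to\infty$,
then $\Lambda=nK+o_\P(J+nK)$. Under the assumptions of
Theorem~\ref{thm:main}(ii),
\[
\lim_{\delta\to0}\liminf\P\big(\Lambda\le(1-\delta)J\big)
=\lim_{\delta\to0}\limsup\P\big(\Lambda\le J+\delta(J+nK)\big)
=\P(\Sigma\le\nu_0).
\]
\end{lem}

\begin{proof}
We have $\E\Lambda=nK$ and $\Var\Lambda\le C(nK+(nK)^2/m)$ by
Lemma~\ref{lem:uni}. This proves the first claim.

For the second, recall that $J=\kappa\nu_s$ and $nK=\kappa m$. If
$\nu_0=\infty$, then $\E\Lambda_+\le nK+\E e^{-\Lambda}=nK+1=o(J)$, and all
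three quantities equal $1$.

Let $\nu_0<\infty$. Then $\kappa\to\infty$, so $r\to\infty$, and
$\eps^2\le m/n\to0$. By Lemma~\ref{lem:uni}(c), $r\Delta(x)\to\infty$, whence
$x_+=o(r)$. Parts (b) and (c) of that lemma now give $I\sim\eps\bar\Phi(x)$,
$\kappa\sim r\Delta(x)$ and
\[
\Lambda=\sum_{i\in S}r(Y_i-r-x)_++O_\P(1).
\]
The number of nonzero terms is binomial with parameters $n$ and
$\eps\bar\Phi(x)$, so it converges in law to Poisson$(m_0)$. Given this
number, the nonzero terms are i.i.d. Divided by $r\Delta(x)$, each converges
in law to $\zeta$. Hence $\Lambda/\kappa$ converges in law to $\Sigma$.

If $\nu_0>0$, it is not an atom of $\Sigma$ by assumption, and the result
follows. If $\nu_0=0$, the convergence in law shows that the second quantity
is at most $\P(\Sigma=0)$. The first is at least $e^{-m_0}=\P(\Sigma=0)$,
because $\Lambda=O_\P(1)=o_\P(J)$ when there is no nonzero term. As the first
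is at most the second, the proof is complete.
\end{proof}

\end{document}
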